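# Robust Semi-Discrete Optimal Transport with $\tilde O(n\varepsilon^{1-d})$ Hypercube Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(1+\varepsilon)$-approximate $\lambda$-robust transport from a compactly supported density on $\mathbb R^d$ to $n$ weighted points, under the cost $\|a-b\|^p$, for constants $d\ge2$ and $p\ge1$. Agarwal, Raghvendra, Shirzadian and Yao solve this problem with about $n\varepsilon^{-2d}$ hypercube mass queries and a second oracle for balls. We give a deterministic algorithm that makes $O(n\varepsilon^{1-d}\log^4\varepsilon^{-1})$ hypercube queries and needs no other oracle. Apart from the queries, it takes $(n\varepsilon^{1-d})^{1+o(1)}\log\Delta$ time when $p>1$ or $d\ge4$, where $\Delta$ is the normalized diameter. For $p=1$ and $d\in\{2,3\}$, the exponent $1-d$ in the time becomes $-3d/4$. We also prove that, for large $\lambda$, every randomized algorithm that sees the density only through box queries needs $\Omega(n\varepsilon^{1-d})$ of them.

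## 1 Faster Approximation of Robust Optimal Transport

Let $\mu$ be a probability density with compact support $A\subset\mathbb R^d$, and let $\nu$ be a distribution on a set $B$ of $n\ge2$ *sites*. Write $c(a,b)=\|a-b\|^p$. A *partial plan* is a function $\tau\ge0$ with $\sum_b\tau(a,b)\le\mu(a)$ and $\int\tau(a,b)\,da\le\nu(b)$. It is *complete* if its total mass $M(\tau)$ is $1$. For $\lambda>0$, its *$\lambda$-robust cost* is
$$w_\lambda(\tau)=\sum_b\int c(a,b)\,\tau(a,b)\,da+\lambda\,(1-M(\tau)).$$
We seek a partial plan whose robust cost is at most $1+\varepsilon$ times the minimum. A plan is reported through its *routing fractions* $\tau(a,b)/\mu(a)$.

As in [3], the closest two sites are at distance $1$, and $\Delta\ge2$ is a given bound on the diameter of $A\cup B$. We use a real RAM with floors, logarithms and powers. An oracle returns the $\mu$-mass of an axis-aligned hypercube in time $T_\mu$. The algorithm has three steps.

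1. **Discretize with a mass test.** We start from $O(n\log\varepsilon^{-1})$ hypercubes, each of size comparable to its distance from $B$, and refine them. A cell need not be refined if its mass is small compared with the mass ahead of it in each of a few fixed directions. Such a cell may be $\varepsilon^{-1/2}$ times wider than pointwise accuracy would allow.

2. **Solve a discrete capped problem.** For $p>1$, a point is represented by different cell centers depending on how far it is sent. We encode the resulting costs as shortest paths in a sparse directed graph and compute a minimum-cost flow.

3. **Disperse the discrete plan.** All points of a region use the same routing fractions. Individual costs can change by a factor $1+\Theta(\sqrt\varepsilon)$ in this step. A duality argument shows that the plan is nevertheless $(1+O(\varepsilon))$-approximate.

These steps give the following result.

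**Theorem 1.1.** *Let $d\ge2$ and $p\ge1$ be constants. Put $\kappa=d-1$ if $p>1$ or $d\ge4$, and $\kappa=3d/4$ otherwise. For any $\mu,\nu$ as above, $\lambda>0$ and $\varepsilon\in(0,\frac12]$, a $(1+\varepsilon)$-approximate $\lambda$-robust plan can be computed deterministically with $O(n\varepsilon^{1-d}\log^4\varepsilon^{-1})$ hypercube queries, in total time*
$$(n\varepsilon^{-\kappa})^{1+o(1)}\log\Delta+O\big(n\varepsilon^{1-d}\log^4\varepsilon^{-1}\cdot T_\mu\big).$$
*The same bounds hold for complete optimal transport.*

Among bounds that hold for all $\lambda$, the number of queries is optimal up to the logarithmic factor.

**Theorem 1.2.** *For constants $d\ge2$ and $p\ge1$ there is a constant $C$ such that the following holds for even $n$, sufficiently small $\varepsilon$, and $\lambda\ge(n/\varepsilon)^C$. Suppose a randomized algorithm accesses $\mu$ only by adaptive mass queries on axis-aligned boxes. Suppose also that, on every input, it outputs the routing fractions of a feasible $(1+\varepsilon)$-approximate $\lambda$-robust plan with probability at least $\frac12$. Then it makes $\Omega(n\varepsilon^{1-d})$ queries in the worst case, even when $\Delta=O(n)$.*

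Thus, when $p>1$ or $d\ge4$, the running time is also optimal in this model, up to a subpolynomial factor and $\log\Delta$. This covers the squared Euclidean cost in every dimension $d\ge2$. For $p=1$ and $d\in\{2,3\}$, a polynomial gap in the running time remains.

### 1.1 Comparison with prior work

The closest result is Theorem A.1 of Agarwal, Raghvendra, Shirzadian and Yao [3], whose three-step outline we keep. It makes $O(n\varepsilon^{-2d}\log\varepsilon^{-1})$ hypercube queries. It also calls an oracle that finds a ball of prescribed mass. The best earlier times known to us, excluding oracle time, compare as follows.

| Source | Problem | Time |
|---|---|---|
| [2] | complete, $p=1$ | $O(n\varepsilon^{-3d-2}\log^5n\log\log n)$ |
| [3], as stated | robust, $p\ge1$ | $n^{1+o(1)}\varepsilon^{-4d}\log\varepsilon^{-1}\log\Delta$ |
| [3], from its proof | robust, $p\ge1$ | $n^{1+o(1)}\varepsilon^{-3d-o(1)}\log\Delta$ |
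| [3], from its proof | robust, $p=1$, randomized | $O(n\varepsilon^{-3d-4}\log^3\Delta\log n\log\varepsilon^{-1})$ |
| Theorem 1.1 | robust or complete, $p\ge1$ | $(n\varepsilon^{-\kappa})^{1+o(1)}\log\Delta$ |

The two bounds specific to $p=1$ have polylogarithmic overhead in $n$, whereas ours has $n^{o(1)}$. Section 2.6 explains how to combine solvers of that kind with our discretization.

The first difference from [2, 3] is the discretization. Away from the sites, those papers preserve each distance within a factor $1+\varepsilon$, which takes $\Omega(\varepsilon^{-d})$ cells even at one scale. We instead bound the loss from misrouting a cell by second differences of a dual potential. Two ideas from numerical analysis are related. Dieci and Walsh [9] lower the effective dimension by refining along computed Laguerre boundaries. Bartels and Hertzog [4] obtain second-order additive bounds on the optimal value for smooth costs, using integrals of piecewise linear functions. Our rule uses only masses and gives a relative guarantee for the plan, for every density. We do not claim a $(1+\varepsilon)$-estimate of the plan's cost.

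The second difference is the graph. We retain the up-tree and down-tree of [1], but replace the cross edges by layered networks. These are a shortest-path analogue of the butterfly scheme of Michielssen and Boag [11] and Candès, Demanet and Ying [7]. We solve the flow problems with the algorithm of van den Brand et al. [5], which builds on [8].

## 2 Full Algorithm Details

Dyadic hypercubes are half-open. For such a hypercube $Q$, let $\ell_Q$, $x_Q$ and $Q^+$ denote its sidelength, center and parent. Let $tQ$ be the concentric hypercube of side $t\ell_Q$. For a cost function $c^*$, we write $c^*(\tau)$ for the cost of the plan $\tau$.

Fix an odd integer $\Lambda$, large in terms of $d,p$, and then an integer $K$, large in terms of $d,p,\Lambda$. Implicit constants may depend on all four. We assume that $\varepsilon$ is a sufficiently small power of $2$ and prove a ratio of $1+O(\varepsilon)$. Put $L=\log_2\varepsilon^{-1}$, and let $\tilde O$ hide powers of $L$. We will often use the inequality
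$$\operatorname{dist}_\infty\big(\Lambda Q,\ \mathbb R^d\setminus\Lambda Q^+\big)\ge(\Lambda-1)\ell_Q/2.\tag{1}$$

### 2.1 Reduction to $\lambda$-capped transport

Let $c_\lambda=\min\{c,\lambda\}$. We use the reduction of Mukherjee et al. [12], which was extended to densities in [3]. Deleting the pairs with $c>\lambda$ from a complete plan $\tau$ leaves a partial plan of robust cost $c_\lambda(\tau)$. Conversely, any completion of a partial plan has capped cost at most that plan's robust cost.

It therefore suffices to approximate $\mathrm{OPT}=\min c_\lambda(\tau)$ over complete plans. For $\lambda\ge\Delta^p$ this is ordinary optimal transport, so we may assume $\lambda\le(2\Delta)^p$. Put $\rho=\lambda^{1/p}$, and let $\ell_0$ be the power of $2$ in $(\rho/2,\rho]$.

### 2.2 Construction of the discrete distribution

**Coarse partition.** We begin with a truncated Whitney decomposition. A dyadic hypercube $Q$ is *near* if $\Lambda Q$ contains a site. Parents of near hypercubes are near. A near hypercube with $\ell_Q\le\ell_0$ is *marked* if

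- $\ell_Q\ge\varepsilon\ell_0$, or
- the sites in $\varepsilon^{-1}Q$ have $\ell_\infty$-diameter greater than $\varepsilon\ell_Q$.

**Lemma 2.1.** *There are $O(nL)$ marked hypercubes. Each has side $\Omega(\varepsilon\min\{1,\rho\})$, and they can be listed in $n\log^{O(1)}(n/\varepsilon)$ time.*

*Proof.* The side bound follows from the definition. The first condition accounts for $O(nL)$ hypercubes.

For the second, take a $\frac14$-well separated pair decomposition of $B$ with $O(n)$ pairs [6], and fix a representative of each set. Let $Q$ satisfy the second condition, with side $\ell$, and let $b\in B\cap\Lambda Q$. Among the sites farther than $\varepsilon\ell/2$ from $b$, let $b'$ be the closest to $b$. Then $\|b-b'\|\le\sqrt d\,\ell/\varepsilon$.

Consider the pair $(B_1,B_2)$ with $b\in B_1$ and $b'\in B_2$. Every point of $B_1$ is closer to $b$ than $b'$ is, and hence lies within $\varepsilon\ell/2$ of $b$. So $Q$ is within $O(\ell)$ of the representative of $B_1$, and $\ell$ is within a factor $O(1/\varepsilon)$ of the distance between the two representatives. Each pair therefore accounts for $O(L)$ candidates. Each candidate can be tested by orthogonal range searching. ∎

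The marked hypercubes define three kinds of regions.

- A *base cube* is a child of a marked hypercube that is not near.
- For each near but unmarked child $D$ of a marked hypercube, the *gap* $R_D$ is $D$ minus all marked hypercubes inside $D$. We fix a site $b_D\in\Lambda D$.
- The *exterior* is the complement of the marked hypercubes of side $\ell_0$.

These regions partition $\mathbb R^d\setminus B$. Indeed, the region of a non-exterior point is determined by the smallest marked hypercube containing it and by the child in which it lies. All their masses follow from $O(nL)$ queries by subtraction. We have $c_\lambda=\lambda$ on the exterior, and $c_\lambda\ge\ell_W^p$ on a base cube $W$.

The next lemma is the reason no ball oracle is needed.

**Lemma 2.2.** *For $a\in R_D\setminus B$ and $b\in B$,*
$$c_\lambda(a,b)=(1\pm O(\varepsilon))\big(c_\lambda(a,b_D)+c_\lambda(b_D,b)\big).$$

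*Proof.* Let $S=B\cap\varepsilon^{-1}D$, and let $Q$ be the smallest near hypercube containing $a$. Every hypercube $Q'$ on the chain from $D$ down to $Q$ is near and unmarked.

We claim that $B\cap\varepsilon^{-1}Q'=S$ along this chain. If this holds for the parent of $Q'$, then $S$ has $\ell_\infty$-diameter at most $2\varepsilon\ell_{Q'}$ and meets $\Lambda Q'$. Hence $S\subset\varepsilon^{-1}Q'$, and the claim holds for $Q'$.

So $\operatorname{diam}S=O(\varepsilon\ell_Q)$. The child of $Q$ containing $a$ is not near, which gives $\|a-b_D\|\ge\ell_Q$. Thus $\|b-b_D\|=O(\varepsilon)\|a-b_D\|$ for $b\in S$. For $b\notin S$ we have $\|a-b_D\|=O(\ell_D)=O(\varepsilon)\|b-b_D\|$. Also $\|a-b_D\|=O(\varepsilon\rho)$, since $\ell_D<\varepsilon\ell_0$.

In both cases the shorter of $\|a-b_D\|$ and $\|b-b_D\|$ is $O(\varepsilon)$ times the minimum of $\rho$ and the longer one. The triangle inequality finishes the proof. ∎

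**Refinement.** For each signed coordinate vector $e=\pm e_i$, define the *frame*
$$\mathcal U_e=\{2Ke\}\cup\{K(2e+e_j):j\ne i\}.$$
The frames are disjoint. Let $\mathcal U$ be their union.

The refinement is run separately inside each of $O(nL)$ *hosts*. For $p=1$, the hosts are the base cubes. For $p>1$, they are the marked hypercubes together with their children and parents.

A host $Q$ of side $\ell$ processes the levels $h=\ell,\ell/2,\dots,2\varepsilon\ell$ in order. The *active cells* at level $h$ are the base cubes of side $h$ inside $Q$ and the children of the cells that $Q$ split at level $2h$. We query their masses and let $M$ be the total. The *$u$-ray* of an active cell $\square$ is the union of the active cells $\square+khu$ over integers $k\ge1$. Put
$$\eta=\frac{\varepsilon\ell}{hL}.$$
If $h>\sqrt\varepsilon\,\ell$, every active cell is split. Otherwise, apply to each active cell $\square$ the first of these rules that fits.

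1. If $\mu(\square)\le\varepsilon^{d+p+2}M$, call it *negligible*.
2. If, for every $u\in\mathcal U$, $\mu(\square)$ is at most $\eta$ times the mass of its $u$-ray, call it *light*.
3. Split it.

Negligible and light cells are the *stopped* cells of $Q$. The procedure has the following property.

**(P)** The host $Q$ cuts each base cube inside it into pieces, each of which is a stopped cell or has side at most $\varepsilon\ell_Q$.

A *$u$-line* at level $h$ is a maximal set of side-$h$ dyadic subcubes of $Q$ that differ by integer multiples of $hu$.

**Lemma 2.3.** *At level $h=\ell/q$, a host splits $O(\min\{q^d,\,L^2q^{d-2}/\varepsilon\})$ cells. It splits $O(\varepsilon^{1-d}L^3)$ cells in total.*

*Proof.* The bound $q^d$ is trivial, and it is the smaller one when $q<\varepsilon^{-1/2}$. For larger $q$, every split cell is non-negligible and fails rule 2 for some $u$.

Scan the active cells of a $u$-line in the direction $-u$, adding up their masses. After the first split cell that fails for $u$, the sum exceeds $\varepsilon^{d+p+2}M$. Each later such cell multiplies the sum by more than $1+\eta$. The sum never exceeds $M$, so the line has $O(L/\eta)=O(L^2/(\varepsilon q))$ such cells. There are $O(q^{d-1})$ lines. Summing over the $L$ levels gives the total. ∎

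Apply the splits of all hosts to the base cubes, and call the resulting pieces *leaves*. For a point $a$, define $\hat a$ to be

- the center of its leaf, if $a$ lies in a leaf;
- the site $b_D$, if $a\in R_D$;
- a fixed exterior point, if $a$ lies in the exterior.

Let $\hat\mu$ be the image of $\mu$ under $a\mapsto\hat a$. The set $\hat A$ of *sources* consists of all points $\hat a$ and all sites; a source may have zero mass.

By Lemmas 2.1 and 2.3, both $|\hat A|$ and the number of queries are $O(n\varepsilon^{1-d}L^4)$. Each base cube is active for at most $L$ hosts, and ray masses are obtained by sorting and prefix sums. So the construction takes $n\varepsilon^{1-d}\log^{O(1)}(n/\varepsilon)$ time besides the queries.

### 2.3 Construction of the discrete cost

For a point $a$ and a site $b\ne a$, let $U=U(a,b)$ be the largest dyadic hypercube with $a\in U$ and $b\notin\Lambda U$. Then $U^+$ is near, so any base cube containing $a$ lies in $U$. Every point of $U^+$ is at distance $\Theta(\ell_U)$ from $b$. If $\ell_U\ge\ell_0$, this distance is at least $\rho$.

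**Lemma 2.4.** *If $a$ is a site or lies in a base cube, and $\ell_U<\ell_0$, then $U$ or $U^+$ is marked.*

*Proof.* Suppose $U^+$ is unmarked. Then all sites in $\Lambda U^+$ are within $\ell_\infty$-distance $2\varepsilon\ell_U$ of $b$. So $a$ is not a site, and it lies in a base cube $W\subseteq U$.

Since $W^+$ is marked, $W^+\subseteq U$. The set $\Lambda W^+$ contains a site within $2\varepsilon\ell_U$ of $b$, and $b\notin\Lambda U$. By (1), this forces $W^+=U$. ∎

Put $\xi_Q(a)=x_\square-a$ if $Q$ is a host and $a$ lies in a stopped cell $\square$ of $Q$. Otherwise put $\xi_Q(a)=0$. We combine these vectors into a displacement $\xi(a,b)$, which is zero unless $a$ lies in a base cube $W$.

For $p=1$, set $\xi(a,b)=\xi_W(a)$. For $p>1$, let $\omega_Q(b)=\min\{1,\operatorname{dist}(b,\Lambda Q)/\ell_Q\}$ and set
$$\xi(a,b)=(1-\omega_U(b))\,\xi_U(a)+\omega_U(b)\,\xi_{U^+}(a).\tag{2}$$
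The interpolation makes $\xi$ continuous in $b$ across scales. For all $p$, we have $a+\xi(a,b)\in U^+$ and $\|\xi(a,b)\|=O(\sqrt\varepsilon\,\ell_U)$.

The discrete problem is to transport $\hat\mu$ to $\nu$ under the cost
$$\hat c(a,b)=c_\lambda\big(a+\xi(a,b),\,b\big).$$
For $p=1$, stopped cells are leaves, so $\hat c=c_\lambda$ on $\hat A\times B$.

### 2.4 Algorithm for the discrete problem

**Sparse directed graph.** The graph $G$ contains a compressed quadtree on the sources, directed upward, and one on a separate copy of $B$ (the *sinks*), directed downward. Tree edges cost $0$. Each site has an edge of cost $0$ from its source copy to its sink copy. A *hub* vertex connects every source to every sink at cost $\lambda$.

A *block* is a pair $(U,V)$ of dyadic hypercubes of equal side $\ell<\ell_0$ such that $U$ or $U^+$ is marked, $V\subset\Lambda U^+\setminus\Lambda U$, and $V$ contains a site. There are $O(nL)$ blocks, and each hypercube occurs in $O(1)$ of them. For $a\in U$ and $b\in V$ we have $U(a,b)=U$.

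Fix a block. For a source $a\in U$, let $\pi(a)=(a+\xi_U(a),\,a+\xi_{U^+}(a))$ if $p>1$, and $\pi(a)=(a,a)$ if $p=1$. On $(U^+\times U^+)\times V$ define
$$\Phi((x,x'),b)=\|(1-\omega_U(b))\,x+\omega_U(b)\,x'-b\|^p.$$
Then $\hat c(a,b)=\min\{\lambda,\Phi(\pi(a),b)\}$.

Let $\delta=2^{-J}\in(\frac{\varepsilon}{2L},\frac\varepsilon L]$. In each dyadic $X\subset U$ of side $\delta\ell$ that contains a source, choose one source $a_X$. The block has layers $j=0,\dots,J$. The vertices of layer $j$ are the pairs $(P,Y)$ where

- $P\subset\mathbb R^{2d}$ is a dyadic hypercube of side $2^j\delta\ell$ containing some $\pi(a_X)$, and
- $Y\subseteq V$ is a dyadic hypercube of side $2^{-j}\ell$ containing a site.

We add three kinds of edges.

1. The up-tree node holding the sources of $X$ is joined to the layer-$0$ vertex $(P,V)$ with $\pi(a_X)\in P$, at cost $\Phi(x_P,x_V)$.
2. For $j<J$, the vertex $(P,Y)$ is joined to $(P^+,Y')$ for each child $Y'$ of $Y$ containing a site, at cost $\Phi(x_P,x_{Y'})-\Phi(x_P,x_Y)$.
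3. Each layer-$J$ vertex $(P,Y)$ is joined to the down-tree node holding the sinks of $Y$, at cost $0$.

Edge costs in the block may be negative, but they are $O(\ell^p)$ in absolute value, and $G$ is acyclic. Let $c_G$ be the shortest-path cost in $G$.

**Lemma 2.5.** *On $\hat A\times B$ we have $c_G=(1\pm O(\varepsilon))\hat c$. Every source–sink path through a block of side $\ell$ costs $\Theta(\ell^p)$.*

*Proof.* The function $\Phi$ is $\Theta(\ell^p)$ and is $O(\ell^{p-1})$-Lipschitz. Since $\omega_U$ is $1/\ell$-Lipschitz, the gradient of $\Phi$ in its first argument is $O(\ell^{p-2})$-Lipschitz in $b$. Hence
$$|\Phi(z,b)-\Phi(z,b')-\Phi(z',b)+\Phi(z',b')|=O(\ell^{p-2})\,\|z-z'\|\,\|b-b'\|.$$

The block connects exactly the sources in $U$ to the sinks in $V$. Let $(P_j,Y_j)$ be the vertices on its path from $a\in X$ to $b$. Replacing $x_{P_j}$ by $x_{P_0}$ in an edge of the second kind changes its cost by $O(\ell^{p-2}\cdot2^j\delta\ell\cdot2^{-j}\ell)=O(\delta\ell^p)$. After these replacements, the path cost telescopes to $\Phi(x_{P_0},x_{Y_J})$.

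Stopped cells of $U$ and $U^+$ are larger than $X$, so $\|\pi(a)-\pi(a_X)\|=O(\delta\ell)$. The path therefore costs $\Phi(\pi(a),b)\pm O(J\delta\ell^p)$, and $J\delta=O(\varepsilon)$.

By Lemma 2.4, every pair $a\ne b$ with $\hat c(a,b)<\lambda$ lies in a block. The hub and the zero-cost edges account for all other pairs. ∎

**Lemma 2.6.** *$G$ has $\tilde O(n\varepsilon^{-\kappa})$ vertices and edges, and it can be built in $n\varepsilon^{-\kappa}\log^{O(1)}(n/\varepsilon)$ time.*

*Proof.* For a finite set $S$, let $N_S(Q,t)$ be the number of dyadic subcubes of $Q$ of side $t\ell_Q$ that meet $S$. For $t\ge\delta$ and any family $\mathcal X$ of distinct dyadic hypercubes,
$$\sum_{Q\in\mathcal X}N_S(Q,t)\le|\mathcal X|+J|S|.\tag{3}$$
To see this, give each hypercube that meets $S$ a weight equal to its number of children meeting $S$, minus one. The total weight is at most $|S|$. Now $N_S(Q,t)-1$ is at most the weight in the top $J$ levels of the subtree of $Q$, and each hypercube is counted for at most $J$ choices of $Q$.

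By (3), the trees, the hub and the edges of the first kind have total size $\tilde O(n\varepsilon^{1-d})$. Layer vertices have constant out-degree, so it remains to count them.

Fix a layer $j$ and put $t=2^{-j}$. A block has $\alpha\beta$ vertices in this layer, where $\alpha$ counts the hypercubes $P$ and $\beta=N_B(V,t)\le t^{-d}$. Let $S$ consist of the sites and the centers of base cubes, and put $\alpha_0=N_S(U,\delta/t)\le(t/\delta)^d$. By (3), both $\alpha_0$ and $\beta$ sum to $\tilde O(n)$ over all blocks. Therefore
$$\sum\alpha_0\beta\le\sum(\alpha_0+\beta)\sqrt{\alpha_0\beta}=\tilde O(n\delta^{-d/2})\le\tilde O(n\varepsilon^{1-d}).\tag{4}$$

*Case $p>1$.* Both $U$ and $U^+$ are hosts. Let $a\in U$ be a source. Suppose that $a$ is a site, or lies in a base cube split by neither host. By (P), both components of $\pi(a)$ are then within $O(\varepsilon\ell)$ of the same point of $S\cap U$. Such sources give $\tilde O(\alpha_0)$ hypercubes $P$.

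Otherwise, take the smallest dyadic hypercube containing $a$ whose parent is split by $U$ or $U^+$. By (P), it determines $\pi(a)$ up to $O(\varepsilon\ell)$. By Lemma 2.3, there are $\tilde O(\varepsilon^{1-d})$ such hypercubes. Thus $\alpha=\tilde O(\alpha_0+\varepsilon^{1-d})$, and $\sum\alpha\beta=\tilde O(n\varepsilon^{1-d})$.

*Case $p=1$.* Here $\alpha=N_{\hat A}(U,\delta/t)$. A subcube counted by $\alpha$ but not by $\alpha_0$ lies in a base cube of side $s\ell$, where $q=st/\delta\in(1,1/\delta]$. That subcube is either split or contains the center of a leaf at least as large as itself. By Lemma 2.3, each such base cube contributes $\tilde O(\min\{q^d,q^{d-2}/\varepsilon\})$ subcubes.

Let $\alpha_s\le s^{-d}$ be the number of base cubes of side $s\ell$ in $U$. For each of the at most $J$ values of $s$, the numbers $\alpha_s$ sum to $\tilde O(n)$ over all blocks. As in (4), $\sum\alpha_s\beta=\tilde O(n(q\delta)^{-d/2})$. The contribution of $s$ is therefore
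$$\tilde O\big(n\varepsilon^{-d/2}\min\{q^{d/2},\ q^{d/2-2}/\varepsilon\}\big).$$
For $d\ge4$, the bound $q\le1/\delta$ makes this $\tilde O(n\varepsilon^{1-d})$. For $d\le3$, the minimum is largest at $q=\varepsilon^{-1/2}$, which gives $\tilde O(n\varepsilon^{-3d/4})$.

The hypercubes $X$ and $Y$ are enumerated from the two quadtrees, and the hypercubes $P$ by taking parents layer by layer. Each vertex and edge takes polylogarithmic time. ∎

**Computing the flow.** We use two published results.

- On an $m$-edge graph with integer demands, capacities and costs of absolute value $m^{O(1)}$, an exact minimum-cost flow can be found deterministically in $m^{1+o(1)}$ time [5, Theorem 1.1].
- With real data and no capacities, one can be found in $O(m^2\log^2m)$ time [13].

A flow in $G$ can be turned into a plan with at most $2m$ nonzero entries in $O(m\log m)$ time, where $m$ bounds the size of $G$. Process the vertices in topological order, keeping lists of (source, amount) pairs in balanced trees. At each vertex, concatenate the incoming lists and cut the result according to the outgoing flows. Each cut creates at most one new pair.

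Our masses are arbitrary reals, so we apply the integer solver in rounds, using a classical proximity argument.

**Lemma 2.7.** *A complete plan $\hat\tau$ from $\hat\mu$ to $\nu$ that is $(1+O(\varepsilon))$-approximate for $\hat c$ can be computed in $(n\varepsilon^{-\kappa})^{1+o(1)}\log\Delta$ time.*

*Proof.* Let $m\ge1/\varepsilon$ be the size bound of Lemma 2.6, and put $H=m^4$. The cost $c_G$ vanishes only on the pairs $(b,b)$. By Lemmas 2.1 and 2.5, we can rescale its other values to lie in $[1,C_{\max}]$, where $C_{\max}=O((\Delta/\varepsilon)^p)$. Let $T$ be the optimal cost under $c_G$. If $\log C_{\max}\ge m$, the algorithm of [13] is fast enough, so assume otherwise.

Suppose a partial plan $\sigma$ is optimal among plans with its own marginals and leaves mass $D$ untransported. Then some optimal complete plan dominates $(\sigma-D)_+$ entrywise. Indeed, take an optimal complete plan $\sigma^*$ and decompose $\sigma^*-\sigma$, without sign cancellation, into alternating cycles and alternating paths. The paths have total value $D$. The cycles have nonnegative total cost by the optimality of $\sigma$. Removing them from $\sigma^*$ gives an optimal plan within $D$ of $\sigma$ in each entry.

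We may thus *commit* $(\sigma-D)_+$ at no loss. If $\sigma$ has at most $2m$ entries, the remaining mass is at most $3mD$. We maintain two invariants after round $k$:

- the remaining mass is at most $H^{1-k}T$;
- the committed cost plus the optimal cost of the remaining instance is at most $(1+k/H)T$.

In round $0$, use $\sigma(b,b)=\min\{\hat\mu(b),\nu(b)\}$. Every complete plan moves mass at least $D$ at nonzero cost. So $D\le T$, and the invariants hold.

In round $k\ge1$, let $M\le H^{2-k}T$ be the remaining mass. Round the edge costs up to multiples of $H^{k-4}$. This raises the cost of any plan by at most $mH^{k-4}M\le T/H$. Round the remaining masses down to multiples of $M/H^3$. Among partial plans that respect the rounded masses, compute one, $\sigma$, minimizing the rounded cost plus $H^kD$, where $D=M-M(\sigma)$.

For this computation we may delete the hub, or a block, if all paths through it cost more than $H^k$. By Lemma 2.5, the surviving edge costs are $O(H^k)$ in absolute value. In the chosen units, this is a minimum-cost flow problem with integer data of size $O(H^4)$.

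The plan $\sigma$ is optimal for its marginals under the rounded costs. Committing therefore loses at most $T/H$ in true cost. Next, compare $\sigma$ with an optimal remaining plan trimmed to the rounded masses. This gives
$$H^kD\le3T+H^k\cdot mM/H^3\le4T.$$
The new remaining mass is at most $12mH^{-k}T\le H^{1-k}T$.

Stop after round $k=2+\lceil\log_HC_{\max}\rceil\le m+3$, and route what remains arbitrarily, at cost at most $T/H$. The total cost is at most $(1+\varepsilon)T$. Each round takes $m^{1+o(1)}$ time, and Lemma 2.5 transfers the guarantee to $\hat c$. ∎

### 2.5 From the discrete plan to a semi-discrete plan

Define
$$\tau(a,b)=\mu(a)\,\hat\tau(\hat a,b)/\hat\mu(\hat a),$$
ignoring regions of zero mass. This is a complete plan from $\mu$ to $\nu$. Throughout this subsection we also ignore the null set of points $a\in B$.

**Linearized cost.** Define $\xi'_Q$ and $\xi'$ like $\xi_Q$ and $\xi$, but using only the light cells. Put
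$$c'(a,b)=\min\big\{\lambda,\ c(a,b)+\langle\nabla_ac(a,b),\,\xi'(a,b)\rangle\big\}.$$
The bound on the displacement gives $c'=(1\pm O(\sqrt\varepsilon))c_\lambda$. Let $\mathrm{OPT}'$ be the optimal cost from $\mu$ to $\nu$ under $c'$.

**Lemma 2.8.** $c'(\tau)\le\mathrm{OPT}'+O(\varepsilon)\,\mathrm{OPT}$.

*Proof.* Let $c_0(a)=c_\lambda(a,b_D)$ on each gap $R_D$, and $c_0=0$ elsewhere. Let $\Xi(a)$ be the sum of $\ell_Q^p$ over the hosts $Q$ that have a negligible cell containing $a$. We claim that
$$c'(a,b)=(1\pm O(\varepsilon))\big(c_0(a)+\hat c(\hat a,b)\big)\pm O(\Xi(a)).\tag{5}$$
This is immediate on the exterior, and on gaps it is Lemma 2.2.

Let $a$ lie in a leaf, so that $U(a,b)=U(\hat a,b)=U$. If $\ell_U\ge\ell_0$, then $\hat c(a,b)=\hat c(\hat a,b)=\lambda$. Otherwise the hypercubes used to define $\xi(a,b)$ are hosts; for $p>1$ this is Lemma 2.4. By (P), the points $a+\xi(a,b)$ and $\hat a+\xi(\hat a,b)$ are then within $O(\varepsilon\ell_U)$ of each other. In both cases $\hat c(a,b)=(1\pm O(\varepsilon))\hat c(\hat a,b)$.

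Replacing $\xi$ by $\xi'$ changes this cost by $O(\Xi(a))$, since $c(\cdot,b)$ is $O(\ell_U^{p-1})$-Lipschitz on $U^+$. Linearizing changes the uncapped cost by $O(\ell_U^{p-2}\|\xi'\|^2)=O(\varepsilon\ell_U^p)$. This proves (5).

A host $Q$ has at most $\varepsilon^{-d}$ negligible cells at level $h$, and $\ell_Q\le h/\varepsilon$. These cells contribute at most $\varepsilon^2h^pM$ to $\int\Xi\,d\mu$, where $M$ is the active mass. A point of a base cube $W$ is active at level $h$ only if $h\le\ell_W$, and then for at most $L$ hosts. Hence
$$\int\Xi\,d\mu=O(\varepsilon^2L)\sum_W\ell_W^p\,\mu(W)=O(\varepsilon)\,\mathrm{OPT}.$$

Finally, $\int c_0\,d\mu$ does not depend on the plan, and $a\mapsto\hat a$ maps every complete plan to a discrete one. Apply (5) to $\tau$ and to a $c'$-optimal plan, and use the guarantee on $\hat\tau$. ∎

**Dual weights.** By Kantorovich duality for the bounded cost $c'$ and Lemma 2.8, there are weights $y:B\to\mathbb R$ for which the slack
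$$s(a,b)=c'(a,b)-y(b)-\min_{b'}\big(c'(a,b')-y(b')\big)\ge0$$
satisfies $s(\tau)=O(\varepsilon)\mathrm{OPT}$. We show that the same weights certify $\tau$ for the true cost.

Each site $b$ has two *branches*: the function $c(\cdot,b)-y(b)$ and the constant $\lambda-y(b)$. Let $\varphi$ be the pointwise minimum of all branches. For a branch $f$ of $b$, put $\operatorname{err}_f(a)=\langle\nabla f(a),\xi'(a,b)\rangle$. Then $c'(a,b)-y(b)$ is the smaller value of $f(a)+\operatorname{err}_f(a)$ over the two branches of $b$.

Call a branch $f$ attaining this value the *selected* branch for $(a,b)$, and put $g(a,b)=f(a)-\varphi(a)\ge0$. We have $c_\lambda(a,b)-y(b)\le f(a)$, and weak duality gives $\mathrm{OPT}\ge\int\varphi\,d\mu+\sum_by(b)\nu(b)$. Therefore
$$c_\lambda(\tau)\le\mathrm{OPT}+g(\tau).\tag{6}$$

Fix a host $Q$ of side $\ell$ and write $\gamma=\ell^{p-1}$. For a nonconstant branch $f$, let $r(f)$ be the distance from $x_Q$ to its site. For a constant branch, put $r(f)=0$. Let $C_1\ge1$ be a constant.

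A *conflict* in a light cell $\square$ of side $h$ consists of a point $a\in\square$ and branches $f_1,f_2$ such that
$$\max_{i=1,2}f_i(a)-\varphi(a)\le C_1h\min\{\gamma,\ \|\nabla f_1(a)-\nabla f_2(a)\|\}.\tag{7}$$
If $p>1$, we also require
$$r(f_i)\in[\Lambda\ell/8,\ 2\sqrt d\,\Lambda\ell]\quad\text{for at least one }i.\tag{8}$$
The left side of (7) is the *size* of the conflict. Let $g_Q(\square)$ be the supremum of the sizes of conflicts in $\square$, or $0$ if there are none.

**Lemma 2.9.** *There is a choice of $C_1$, depending only on $d,p,\Lambda$, such that*
$$g(a,b)\le2s(a,b)+\sum_Q\ \sum_{\text{light cells }\square\ni a\text{ of }Q}g_Q(\square).$$

*Proof.* Let $f_1$ be the selected branch and let $f_2$ attain $\varphi(a)$. Denote their sites by $b_1,b_2$. By the definition of $s$, we have $g\le s+|\operatorname{err}_{f_1}-\operatorname{err}_{f_2}|$. We may assume $g>2s$, so that
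$$0<g\le2\,|\operatorname{err}_{f_1}(a)-\operatorname{err}_{f_2}(a)|.$$
It suffices to show that $(a,f_1,f_2)$ is a conflict for some host, since its size is $g(a,b)$.

For $p=1$, the difference of the errors is $\langle\nabla f_1-\nabla f_2,\xi'_W(a)\rangle$. It is nonzero, so $a$ lies in a light cell of $W$. The gradients have norm at most $1=\gamma$, and (7) follows.

Let $p>1$. For a dyadic $Q\ni a$, put $\chi_Q=\omega_{Q'}-\omega_Q$, where $Q'$ is the child of $Q$ containing $a$. By (1), $\omega_Q(b)=1$ for $Q\subsetneq U(a,b)$. Also $\omega_Q(b)=0$ for $Q\supsetneq U(a,b)$. So (2) gives
$$\xi'(a,b)=\sum_{Q\ni a}\chi_Q(b)\,\xi'_Q(a).$$
Here $\chi_Q$ takes values in $[0,1]$, is $3/\ell_Q$-Lipschitz, and vanishes at $b$ unless $Q$ is $U(a,b)$ or its parent. Thus
$$\operatorname{err}_{f_1}-\operatorname{err}_{f_2}=\sum_{Q\ni a}\big\langle\chi_Q(b_1)\nabla f_1-\chi_Q(b_2)\nabla f_2,\ \xi'_Q(a)\big\rangle$$
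has at most four nonzero terms.

Let $Q$ give the term of largest absolute value. Then $a$ lies in a light cell of $Q$, of some side $h$, and $\|\xi'_Q(a)\|\le\sqrt d\,h$. If $\chi_Q(b_i)\nabla f_i\ne0$, the definition of $U(a,b_i)$ gives (8) for $f_i$, and so $\|\nabla f_i\|=O(\gamma)$. By symmetry, assume this happens for $i=1$. The first vector in the inner product has norm $O(\gamma)$. It remains to bound its norm by $O(\|\nabla f_1-\nabla f_2\|)$.

This is clear if $f_2$ is constant. Otherwise, write the vector as
$$\chi_Q(b_2)(\nabla f_1-\nabla f_2)+(\chi_Q(b_1)-\chi_Q(b_2))\nabla f_1.$$
The second summand has norm $O(\gamma\min\{1,\|b_1-b_2\|/\ell\})$. For $p>1$ we have the standard inequality
$$\big\|\,\|x\|^{p-2}x-\|x'\|^{p-2}x'\big\|=\Omega\big((\|x\|+\|x'\|)^{p-2}\,\|x-x'\|\big).$$
Take $x=a-b_1$, which has norm $\Theta(\ell)$, and $x'=a-b_2$. This gives $\|\nabla f_1-\nabla f_2\|=\Omega(\gamma\min\{1,\|b_1-b_2\|/\ell\})$, as needed. None of these constants involves $K$. ∎

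The next lemma is where the mass test is used. Let $Z_{Q,h}$ be the set of $z\in Q$ such that every site $b$ with $\|z-b\|<\ell$ satisfies $c(z,b)-y(b)>\varphi(z)+h\gamma$.

**Lemma 2.10.** *For every host $Q$ and level $h$,*
$$\sum_{\square\text{ light, of side }h}\mu(\square)\,g_Q(\square)=O(\eta h\gamma)\,\mu(Z_{Q,h}).$$

*Proof.* Consider only cells with $g_Q(\square)>0$. In each, choose a conflict $(a,f_1,f_2)$ of size at least $g_Q(\square)/2$, ordered so that $r(f_1)\ge r(f_2)$. Steps 1 and 2 concern $p>1$.

**1. The rays of one frame lie in $Z_{Q,h}$.** Put $r=r(f_1)\ge\Lambda\ell/8$, and let $v$ be the unit vector from $x_Q$ toward the site of $f_1$. Choose the signed coordinate vector $e$ maximizing $\langle v,e\rangle$, and assign the frame $\mathcal U_e$ to $\square$. Every $u\in\mathcal U_e$ has $\langle v,u\rangle\ge K/\sqrt d$ and $\|u\|\le3K$. Put $\theta=\frac12(32p\sqrt d)^{-1/(p-1)}$. We claim:

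**(C)** If $z\in\square+khu\subset Q$ with $k\ge1$ and $u\in\mathcal U_e$, then every branch $f$ with $f(z)\le\varphi(z)+C_1h\gamma$ has $r(f)\ge\theta r$.

The vector $z-a$ is within $\sqrt d\,h$ of $khu$. For $K\ge2d$, this gives $\langle v,z-a\rangle\ge khK/(2\sqrt d)$ and $\|z-a\|\le4khK$. For $\Lambda$ large in terms of $d,p$, the gradient of $f_1$ on $Q$ is within $r^{p-1}/(16\sqrt d)$ of $-pr^{p-1}v$. Hence
$$f_1(z)-f_1(a)\le-\frac{r^{p-1}\|z-a\|}{16\sqrt d}.$$
We have $f(z)\le f_1(z)+C_1h\gamma$ and $f(a)\ge\varphi(a)\ge f_1(a)-C_1h\gamma$. Since $\gamma\le r^{p-1}$, taking $K\ge128dC_1$ yields
$$f(z)-f(a)\le-\frac{r^{p-1}\|z-a\|}{32\sqrt d}.$$
So $f$ is nonconstant. Its gradient on $Q$ has norm at most $p(r(f)+\sqrt d\,\ell)^{p-1}$, and therefore $r(f)+\sqrt d\,\ell\ge2\theta r$.

Take $\Lambda\ge16\sqrt d/\theta$, so that $\theta r\ge2\sqrt d\,\ell$. Then (C) follows. In particular, the $u$-ray of $\square$ lies in $Z_{Q,h}$ for every $u$ in its frame.

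**2. Conflicts between very different scales are rare.** Put $r_-=\theta\Lambda\ell/8$ and $r_+=2\sqrt d\,\Lambda\ell/\theta$. A cell has *type I* if $r(f_2)<r_-$. Otherwise it has *type II* if $r(f_1)>r_+$. All remaining cells have *type III*.

Fix $u\in\mathcal U_e$. Suppose two cells with frame $\mathcal U_e$ lie on the same $u$-line. Apply (C) to the earlier cell, with $z$ the conflict point of the later cell and $f$ its second branch. This gives $r(f)\ge r_-$, so the later cell is not of type I. If the earlier cell had type II, it would give $r(f)>2\sqrt d\,\Lambda\ell$, contradicting (8).

So each $u$-line has at most one cell of type I and one of type II with this frame. Each of them has $g_Q(\square)\le C_1h\gamma$.

For $p=1$, the host is a base cube and $Z_{Q,h}=Q$. In that case we declare every cell to be of type III and assign it an arbitrary frame.

**3. Other conflicts force a second difference.** Let $\mathcal F$ be the set of branches with $r(f)\in[r_-,r_+]$ if $p>1$, and the set of all branches if $p=1$. On $2Q$, these branches have gradient $O(\gamma)$ and Hessian $O(\gamma/\ell)$. Subtracting a common function $O(\gamma/\ell)\|z-x_Q\|^2$ makes them all concave there. Let $\psi$ be the minimum of the resulting functions. It is concave and $O(\gamma)$-Lipschitz on $2Q$. Write
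$$E_x(w)=2\psi(x)-\psi(x+w)-\psi(x-w)\ge0.$$
All points used below lie in $2Q$, because $h\le\sqrt\varepsilon\,\ell$.

Let $\square$ have type III, center $x$ and frame $\mathcal U_e$, and let $g_0$ be the size of its chosen conflict. Put $\zeta=\nabla f_1(a)-\nabla f_2(a)$, which is nonzero by (7), and $w=(2C_1+1)h\,\zeta/\|\zeta\|$.

The concave versions of $f_1$ and $f_2$ are at most $\psi(a)+g_0$ at $a$, and they lie below their tangent planes. Use the first to bound $\psi(a-w)$ and the second to bound $\psi(a+w)$. With (7), this gives
$$E_a(w)\ge\langle\zeta,w\rangle-2g_0\ge h\|\zeta\|\ge g_0/C_1.$$

Let $\Psi\ge0$ be the convex function obtained by subtracting $\psi$ from a supporting affine function of $\psi$ at $x$. Then $\Psi(x\pm hu)\le E_x(hu)$. Solving for coordinates in the basis $\mathcal U_e$ shows that the convex hull of $\pm\mathcal U_e$ contains $[-\frac K{2d},\frac K{2d}]^d$. So the convex hull of the points $x\pm hu$, for $u\in\mathcal U_e$, contains $a\pm w$. Hence
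$$E_a(w)\le\Psi(a+w)+\Psi(a-w)\le2\max_{u\in\mathcal U_e}E_x(hu).$$
We conclude that $g_Q(\square)\le4C_1\sum_{u\in\mathcal U_e}E_x(hu)$.

The nonnegative numbers $E_x(hu)$ telescope when summed over all cell centers $x$ of a $u$-line. By the Lipschitz bound, their sum is $O(h\gamma)$.

**4. Summation.** By Steps 2 and 3, $g_Q(\square)$ is at most a sum of nonnegative charges, one for each $u$ in the frame of $\square$. The charges for $u$ total $O(h\gamma)$ on each $u$-line.

A cell charged for $u$ is light, and its $u$-ray lies in $Z_{Q,h}$. Its mass is therefore at most $\eta$ times the mass of $Z_{Q,h}$ within its $u$-line. The $u$-lines partition $Q$, so summing over the lines and over $u\in\mathcal U$ proves the lemma. ∎

**Lemma 2.11.** $c_\lambda(\tau)\le(1+O(\varepsilon))\,\mathrm{OPT}$.

*Proof.* Write $h=t\ell_Q$, so that $h\gamma=t\ell_Q^p$ and $\eta=\varepsilon/(tL)$. Let $z\in Z_{Q,h}$ and $b\in B$. Hosts have side at most $2\rho$. So $c'(z,b)=\Omega(\ell_Q^p)$ if the selected branch is constant or $\|z-b\|\ge\ell_Q$. Otherwise $g(z,b)>t\ell_Q^p$, by the definition of $Z_{Q,h}$. In every case,
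$$t\ell_Q^p=O\big(t\,c'(z,b)+g(z,b)\big).$$

The hosts containing $z$ have distinct dyadic sidelengths. Summing a geometric series and integrating against $\tau$ gives, for each fixed $t$,
$$\sum_Qt\ell_Q^p\,\mu(Z_{Q,t\ell_Q})=O\big(t\,c'(\tau)+g(\tau)\big).$$
The ratio $t$ ranges over at most $L$ powers of $2$, each at least $2\varepsilon$. Lemmas 2.8–2.10 now give
$$g(\tau)\le2s(\tau)+\sum_t\frac{\varepsilon}{tL}\,O\big(t\,c'(\tau)+g(\tau)\big)\le O(\varepsilon)\,\mathrm{OPT}+O(1/L)\,g(\tau).$$

Since $A$ is compact, $g(\tau)$ is finite. For small $\varepsilon$, the last term is at most $g(\tau)/2$. So $g(\tau)=O(\varepsilon)\mathrm{OPT}$, and (6) completes the proof. ∎

### 2.6 Putting the steps together

*Proof of Theorem 1.1.* Section 2.2 builds $\hat\mu$ with $O(n\varepsilon^{1-d}L^4)$ queries, and no later step queries $\mu$. Lemmas 2.6 and 2.7 produce $\hat\tau$ in $(n\varepsilon^{-\kappa})^{1+o(1)}\log\Delta$ time.

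By Lemma 2.11, the fractions $\hat\tau(\hat a,b)/\hat\mu(\hat a)$ define a $(1+O(\varepsilon))$-approximate complete plan for $c_\lambda$. With $\lambda=(2\Delta)^p$, this solves complete optimal transport. For the robust problem, set the fraction to zero wherever $c(a,b)>\lambda$, as in Section 2.1. Decreasing $\varepsilon$ by a constant factor gives the theorem. ∎

**Remark.** For $p=1$, the discrete cost is the ordinary capped Euclidean distance, so any approximation scheme for that cost can replace Section 2.4. When $\lambda=2\Delta$, no source of positive mass is affected by the cap. The deterministic algorithm of Fox and Lu [10] takes $O(N\varepsilon^{-d-2}\log^5N\log\log N)$ time on $N$ points. It thus gives complete semi-discrete transport in $n\varepsilon^{-2d-1}\log^{O(1)}(n/\varepsilon)$ time, besides the same queries.

## 3 Lower Bound for Box Queries

We place many small tiles along a hyperplane that is oblique to the axes. Each tile hides a perturbation that a box can detect only if one of its corners lies in the tile.

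*Proof of Theorem 1.2.* Let $t=C_2\varepsilon$ for a large constant $C_2$, and let $\mathbf 1=(1,\dots,1)$.

**The instances.** For $i=1,\dots,n/2$, put $o_i=10i\,e_1$ and place sites $b_i^\pm=o_i\pm\mathbf 1/\sqrt d$. (Scaling by $\frac12$ restores our normalization.)

For each $i$ and each $x\in3t\mathbb Z^d$ with $\langle x,\mathbf 1\rangle=0$ and $\|x\|\le\frac12$, take the $2^d$ hypercubes of side $t/(4d)$ centered at
$$o_i+x+t\sigma-t\big(1-\tfrac1{2d}\big)\mathbf 1,\qquad\sigma\in\{0,1\}^d.$$
Call these *pieces*, and call their closed bounding box a *tile*. There are $N=\Theta(nt^{1-d})$ pairwise disjoint tiles.

On the piece $\sigma=\mathbf 1$ we have $\langle a-o_i,\mathbf 1\rangle\ge3t/8$, so the nearest site is $b_i^+$. On the other pieces $\langle a-o_i,\mathbf 1\rangle\le-3t/8$, so the nearest site is $b_i^-$. In both cases the nearest site costs $\varphi_0(a)=O(1)$, and every other site costs at least $\varphi_0(a)+\Omega(t)$.

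Let $\beta=\varepsilon n^{-p}$, and draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[-\beta,\beta]$. The density $\mu_\theta$ is uniform on each piece, and it gives piece $\sigma$ of tile $j$ the mass
$$\frac{1+(-1)^{d-|\sigma|}\theta_j}{2^dN},$$
where $|\sigma|$ is the number of ones in $\sigma$. Let $\nu(b)$ be the $\mu_0$-mass of the points nearest to $b$.

Within a tile, the perturbation is a product of $d$ univariate functions, each of integral zero. Suppose a box has no corner in tile $j$. Then in some coordinate, the interval of the box either contains or misses the interval of the tile. So the mass of the box does not depend on $\theta_j$.

**Structure of a good output.** Send the common part of $\mu_\theta$ and $\mu_0$ to the nearest sites, and route the rest, of mass at most $\beta$, arbitrarily. This costs $\int\varphi_0\,d\mu_\theta+O(\varepsilon)$. So any $(1+\varepsilon)$-approximate plan has robust cost at most $\int\varphi_0\,d\mu_\theta+O(\varepsilon)$. Its routing fractions $F(a,b)$ therefore have two properties, with constants independent of $C_2$.

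1. The untransported mass is $O(1/\lambda)$. Hence each site $b$ receives mass in $[\nu(b)-O(1/\lambda),\ \nu(b)]$.
2. The mass not sent to its nearest site is $O(\varepsilon/t)=O(1/C_2)$. The same holds under $\mu_0$, since $\mu_0\le2\mu_\theta$.

For a tile $j$ belonging to $o_i$, define
$$\alpha_j=\sum_\sigma(-1)^{d-|\sigma|}\cdot\big(\text{average of }F(\cdot,b_i^+)\text{ over piece }\sigma\text{ of tile }j\big).$$
Take $C_2$ large. By property 2 and Markov's inequality, in at least half of the tiles every piece sends all but a $2^{-d-1}$ fraction of its mass to its nearest site. Each such tile has $\alpha_j\ge\frac12$.

**An untouched tile.** Fix the algorithm's random choices, and suppose it makes fewer than $N/2^{d+1}$ queries. Call a tile *untouched* if it contains no corner of a queried box. More than half of the tiles are untouched. So whenever the algorithm succeeds, some untouched tile $j$ has $\alpha_j\ge\frac12$.

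Fix $j$ and all coordinates of $\theta$ other than $\theta_j$. If tile $j$ is untouched for one value of $\theta_j$, then the entire execution, including the output $F$, is the same for all values. The mass received by $b_i^+$ is then affine in $\theta_j$, with slope $\alpha_j/(2^dN)$. If $\alpha_j\ge\frac12$, property 1 confines $\theta_j$ to an interval of length $O(N/\lambda)$.

A union bound over $j$ shows that the success probability is $O(N^2/(\lambda\beta))$. This is less than $\frac12$ when $\lambda\ge(n/\varepsilon)^C$ for a suitable $C$. Averaging over the algorithm's random choices gives an input on which it succeeds with probability less than $\frac12$. Hence it needs at least $N/2^{d+1}=\Omega(n\varepsilon^{1-d})$ queries. ∎
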